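# Odd and Even Moats on Random Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Pulleyblank obtain a lower bound on the length of a perfect matching by growing moats during Kruskal's algorithm and discarding those that surround even sets. In the worst case almost everything is discarded. We ask whether this can also happen for random points. For a Poisson sample, or an independent subsample with retention probabilities at most 1/2, conditioned to have even size, we prove that the expected width discarded never exceeds the expected width kept. The reason is a parity inequality valid on every finite graph: in site percolation with probabilities at most 1/2, odd clusters are on average at least as numerous as even ones. In these two models, and also for an even number of independent, identically distributed points, the expected bound is at least half the expected optimum. Moreover, the ratio between the matching found by the DUST heuristic and the bound has an exponential tail. These estimates hold uniformly over all distributions on all separable metric spaces, and the factor one-half is best possible.

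**Key Words.** Matching, Moat packing, Minimum spanning tree, Probabilistic analysis, Site percolation.

## 1. Introduction

Let $V$ be a set of an even number $n$ of points in a metric space, and let $\mathrm{OPT}(V)$ be the minimum length of a perfect matching of $V$. It can be computed by the algorithm of Edmonds (1965). For large instances, Jünger and Pulleyblank (1995) proposed two heuristics that work from a minimum spanning tree and take $O(n\log n)$ time in the plane. The first, DUST, produces a perfect matching, whose length we denote by $\mathrm{DUST}(V)$. The second surrounds each proper subset formed by Kruskal's algorithm with a moat, a disk being counted as a moat around one point. Let $L(V)$ and $W(V)$ be the total widths of the moats around odd and even sets, respectively. They prove

$$
L(V)\le \mathrm{OPT}(V),\qquad L(V)+W(V)=\tfrac12\tau(V)+\alpha(V). \tag{1.1}
$$

Here $\tau(V)$ is the length of the tree and $\alpha(V)$ is half the length of its longest edge.

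For uniform points in a square, their experiments put DUST about 22% above $L$. Yet even on a line $\mathrm{OPT}/L$ can equal $n/2$, because nearly all the width can belong to even moats. This suggests a question. *Is the good behavior a property of the uniform distribution, or is it impossible to design a distribution that favors even moats?*

Probabilistic analyses of matching heuristics have generally made assumptions about the distribution. Papadimitriou (1977) and Avis *et al.* (1988) treat Euclidean samples as $n$ tends to infinity. Bläser *et al.* (2013) allow an adversary to choose bounded densities, and Bringmann *et al.* (2015) study random shortest-path metrics. Worst-case guarantees are available for other algorithms. Goemans and Williamson (1995) obtain a factor 2 by halting the growth of even sets, so that the clusters are no longer those of Kruskal's algorithm. In the plane there is a randomized approximation scheme (Varadarajan and Agarwal, 1999), as well as a deterministic $O(n\log n)$ algorithm with ratio $O(n^{0.206})$ (Hougardy and Tammemaa, 2024). These results do not concern the quality of $L$.

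The closest distribution-free result we know is due to Fakcharoenphol *et al.* (2026). They show that a minimum spanning tree of $n$ servers is at most $\mathrm e$ times as long as the expected optimal bipartite matching to $n$ uniformly chosen requests. Their proof exploits the fact that every fixed cut is unbalanced with constant probability, a principle we also use. For our question there is a further difficulty: the moats are determined by the same sample whose parities are being counted.

We consider three ways of generating $V$ in an arbitrary separable metric space.

- **(P)** $V$ is a Poisson process with any finite intensity measure, conditioned on $|V|$ being even.
- **(S)** Each point $v$ of a given finite set is kept independently with probability $p_v\le\frac12$, and we condition on $|V|$ being even.
- **(I)** $V$ consists of $n$ independent points with any common distribution, where $n\ge2$ is even.

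Section 2 collects the deterministic facts we need. In Section 3 we prove the parity inequality for site percolation. It rests on an identity related to expansions of the domination polynomial by Dohmen and Tittmann (2012) and Kotek *et al.* (2012). Mertens and Moore (2019) studied a different parity question, concerning the total number of open sites in spanning configurations. We have not found the inequality for cluster sizes in the literature.

In Section 4 we answer the question above. In models (P) and (S),

$$
\mathbf E\,W\le \mathbf E\,L\qquad\text{and}\qquad \mathbf E\,\mathrm{DUST}\le\mathbf E\,\tau\le4\,\mathbf E\,L .
$$

In model (I), the second statement holds with $4+o(1)$ in place of 4 as $n\to\infty$, uniformly over spaces and distributions. In all three models,

$$
\mathbf E\,\mathrm{OPT}\le2\,\mathbf E\,L .
$$

In Section 5 we turn to single instances. In all three models, and for every integer $k\ge1$, both $\mathrm{OPT}\le kL$ and $\mathrm{DUST}\le2kL$ hold with probability at least $1-4(k+2)^32^{-k}$. Section 6 shows that the constants in the bounds on $\mathbf E\,W$, $\mathbf E\,\tau$, and $\mathbf E\,\mathrm{OPT}$, and the exponential rate for $\mathrm{OPT}/L$, are best possible.

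## 2. Clusters, Trees, and DUST

Points carry labels, so several may occupy the same location. We write $d_{uv}$ for distance and $d(F)$ for the total length of a set $F$ of edges. All lengths and widths associated with the empty set are zero.

For $t\ge0$, join two points of a finite set $V$ when their distance is at most $t$. The components of this graph are the *$t$-clusters* of $V$, and $c_t(V)$ is their number. A cluster is *proper* if it differs from $V$. Let $\mathrm{odd}_t(V)$ and $\mathrm{even}_t(V)$ count the proper $t$-clusters of odd and even size.

If a proper subset is a $t$-cluster precisely for $a\le t<b$, the construction of Jünger and Pulleyblank gives it a moat of width $(b-a)/2$. Hence, for $|V|$ even,

$$
L(V)=\frac12\int_0^\infty \mathrm{odd}_t(V)\,dt,\qquad
W(V)=\frac12\int_0^\infty \mathrm{even}_t(V)\,dt. \tag{2.1}
$$

For $V\ne\varnothing$, a minimum spanning tree has exactly $c_t(V)-1$ edges longer than $t$, and deleting them leaves the $t$-clusters. Let $\tau_s(V)$ be the total length of its edges of length at most $s$. We obtain the familiar formulas (compare Avram and Bertsimas, 1992)

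$$
\tau_s(V)=\int_0^s\bigl(c_t(V)-c_s(V)\bigr)\,dt,\qquad
\tau(V)=\int_0^\infty\bigl(c_t(V)-1\bigr)\,dt. \tag{2.2}
$$

Suppose that $V\subseteq Y$ and $|V|$ is even. Each $t$-cluster of $Y$ meets $V$ in a union of $t$-clusters of $V$. Therefore

$$
\mathrm{odd}_t(V)\ \ge\ \#\{\,t\text{-clusters }K\text{ of }Y:\ |K\cap V|\text{ is odd}\,\}. \tag{2.3}
$$

Call an edge of a spanning tree on $Y$ *$V$-odd* if its deletion leaves an odd number of points of $V$ on each side. The first lemma is standard.

**LEMMA 2.1.** *If $V\subseteq Y$, then $\tau(V)\le2\tau(Y)$. If also $|V|$ is even, then $\mathrm{OPT}(V)$ is at most the total length of the $V$-odd edges of any spanning tree on $Y$.*

PROOF. For the first assertion, walk around a minimum spanning tree of $Y$ and shortcut the walk to a path through $V$. For the second, the $V$-odd edges form a forest whose nodes of odd degree are exactly the points of $V$. It decomposes into edge-disjoint paths pairing these points. Replace each path by a single edge. □

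We next recall how DUST processes a tree $T$ with an even number of nodes. Initially $T$ is a minimum spanning tree of $V$. Trees up to a fixed size are handled by an exact algorithm. Otherwise DUST removes a longest nonpendent edge $uv$, leaving trees $T_u$ and $T_v$.

- If both trees are even, they are processed separately.
- If both are odd, $T_u+uv$ is processed first. The node $w$ matched to $v$ is then attached to its nearest node $w'$ in $T_v$. The pair $vw$ is dropped, and $T_v+ww'$ is processed.

In a general metric space a large tree may be a star. In that case we let DUST pair its nodes arbitrarily.

Let $t^*(V)$ be the least $t\ge0$ for which all $t$-clusters of $V$ are even.

**LEMMA 2.2.** *For every even set $V$, we have $\mathrm{DUST}(V)\le\tau_{t^*(V)}(V)\le\tau(V)$.*

PROOF. We first show by induction that processing any even tree $T$ yields a matching of length at most $d(T)$. For an exact solution this follows from Lemma 2.1, and for a star from the triangle inequality. An even split is immediate. In an odd split both new trees are smaller than $T$, and the resulting length is at most

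$$
\bigl(d(T_u)+d_{uv}\bigr)-d_{vw}+\bigl(d(T_v)+d_{ww'}\bigr).
$$

This is at most $d(T)$, since $v\in T_v$ implies $d_{ww'}\le d_{vw}$.

Now let $F$ be the forest of edges of length at most $t^*(V)$ in the initial tree. Its components are even. Consider a subtree made up of two or more whole components of $F$ and the edges joining them. If it is solved exactly, Lemma 2.1 bounds the result by the length of its part of $F$. Otherwise its longest edge lies outside $F$ and separates two unions of components of $F$. That edge is nonpendent and gives an even split. Such splits continue until we reach exact solutions or single components of $F$, to which the first paragraph applies. □

## 3. A Parity Inequality

In this section $G$ is an arbitrary finite graph with node set $Y$. For $X\subseteq Y$, let $\mathcal K(X)$ be the family of node sets of the components of $G[X]$. If $v\in X$, let $K_v(X)$ be the member containing $v$. For $Z\subseteq Y$, let $U(Z)$ be the set of nodes that are neither in $Z$ nor adjacent to $Z$. We take $0^0=1$.

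The following identity turns an alternating sum over cluster sizes into a sum whose signs can be controlled. Products of this form over the components of induced subgraphs also occur in Kotek *et al.* (2012, Section 3).

**LEMMA 3.1.** *For every $v\in Y$ and all real $s,y$,*

$$
\sum_{X\ni v}y^{|K_v(X)|-1}\,s^{|X\setminus K_v(X)|}
=\sum_{Z:\ v\in U(Z)}(1+y)^{|U(Z)|-1}\prod_{K\in\mathcal K(Z)}\bigl(s^{|K|}-y^{|K|}\bigr). \tag{3.1}
$$

PROOF. On the left, every component $K\ne K_v(X)$ contributes a factor

$$
s^{|K|}=\bigl(s^{|K|}-y^{|K|}\bigr)+y^{|K|}.
$$

Expand the product of these factors. In a term of the expansion, let $Z$ be the union of the components for which the first summand was chosen, and put $R=X\setminus(Z\cup\{v\})$. The term equals

$$
y^{|R|}\prod_{K\in\mathcal K(Z)}\bigl(s^{|K|}-y^{|K|}\bigr).
$$

A subset $Z$ of $X$ is a union of components avoiding $v$ if and only if $v\in X\setminus Z\subseteq U(Z)$. Thus the terms correspond bijectively to pairs $(Z,R)$ with $v\in U(Z)$ and $R\subseteq U(Z)\setminus\{v\}$. Summing over $R$ gives (3.1). □

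The whole point set has no moat, so we need a version of the inequality that counts only proper components. Define

$$
\phi(X,y)=\sum_{K\in\mathcal K(X),\ K\ne X}y^{|K|}.
$$

Then $\phi(X,-1)$ is the number of even proper components minus the number of odd ones.

**THEOREM 3.2.** *For every finite graph, every node $v$, and every $y\in[-1,0]$,*

$$
\text{(a)}\ \ \sum_{X\ni v}y^{|K_v(X)|-1}\ge0,\qquad
\text{(b)}\ \ \sum_{X\subseteq Y}\phi(X,y)\le0,\qquad
\text{(c)}\ \ \sum_{|X|\ \mathrm{even}}\phi(X,-1)\le0 .
$$

PROOF. For (a), put $s=1$ in (3.1). Every factor on the right is nonnegative.

For (b), let $f(y)=\sum_X\phi(X,y)$. Subtract (3.1) with $s=0$ from (3.1) with $s=1$. On the left this removes exactly the sets $X$ with $K_v(X)=X$. Summing over $v$ then counts each proper component $K$ a total of $|K|$ times, and so

$$
f'(y)=\sum_{Z:\ U(Z)\neq\varnothing}|U(Z)|\,(1+y)^{|U(Z)|-1}
\Biggl[\prod_{K\in\mathcal K(Z)}\bigl(1-y^{|K|}\bigr)-\prod_{K\in\mathcal K(Z)}\bigl(-y^{|K|}\bigr)\Biggr].
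$$

Individual terms may now be negative, but we show that their integrals are not. Fix $Z$, let $u=|U(Z)|\ge1$ and $m=|\mathcal K(Z)|$, and put $y=-x$ with $0\le x\le1$. The first product is at least $(1-x)^m$, and the second is at most $x^m$. The contribution of $Z$ to $f'(-x)$ is therefore at least $u\,h(x)$, where

$$
h(x)=(1-x)^{u-1}\bigl[(1-x)^m-x^m\bigr].
$$

The function $h$ is nonnegative on $[0,\frac12]$ and nonpositive on $[\frac12,1]$. Reflecting the second interval onto the first gives

$$
\int_0^1h(x)\,dx=\int_0^{1/2}\bigl[(1-x)^{u-1}-x^{u-1}\bigr]\bigl[(1-x)^m-x^m\bigr]\,dx\ \ge0 .
$$

Hence $\int_0^a h(x)\,dx\ge0$ for every $a\in[0,1]$. Since $f(0)=0$, we conclude that

$$
f(-a)=-\int_0^a f'(-x)\,dx\le0 .
$$

For (c), observe that

$$
2\sum_{|X|\ \mathrm{even}}\phi(X,-1)=f(-1)+\sum_X(-1)^{|X|}\phi(X,-1).
$$

A nonempty connected set $K$ is a proper component of $X$ precisely when $X=K\cup R$ with $\varnothing\ne R\subseteq U(K)$. The last sum is thus

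$$
\sum_{K}\ \sum_{\varnothing\ne R\subseteq U(K)}(-1)^{|R|},
$$

where $K$ ranges over the nonempty connected sets. Each inner sum is $0$ or $-1$. Together with (b), this proves (c). □

**COROLLARY 3.3.** *Open the nodes of a finite graph independently, with probabilities $p_v\le\frac12$. Then each node is at least as likely to belong to an open cluster of odd size as to one of even size. Also, the expected number of odd open clusters is at least the expected number of even ones.*

PROOF. First select each node $v$ with probability $2p_v$, and then open a uniformly random subset of the selected nodes. This produces the required distribution. Condition on the selected nodes and apply Theorem 3.2(a) to the graph they induce. Taking $y=-1$ gives the first assertion. Summing (a) over $v$ and integrating over $-1\le y\le0$ gives $\sum_X\sum_{K\in\mathcal K(X)}(-1)^{|K|-1}\ge0$, which is the second. □

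## 4. Average Quality Guarantees

We represent the random instance $V$ as a subset of a larger random set $Y$, called its *parent*. In model (I) this is the double-sample device of Vapnik and Chervonenkis (1971).

In model (P), let $Y$ initially be a Poisson process of twice the given intensity. In model (S), let it contain each point $v$ independently with probability $2p_v$. In both cases take a uniformly random subset $V$ of $Y$, and then condition on $|V|$ being even. The conditioning changes the law of $Y$, but we need only the following consequence.

(4.1) In models (P) and (S), given $Y$, the set $V$ is uniform among the even subsets of $Y$.

In model (I), let $Y$ consist of $2n$ independent points. We may then assume:

(4.2) In model (I), given $Y$, the set $V$ is uniform among the $n$-element subsets of $Y$.

Expectations of nonnegative quantities are allowed to be infinite.

**THEOREM 4.1.** *In models* (P) *and* (S), *we have $\mathbf E\,\mathrm{even}_t(V)\le\mathbf E\,\mathrm{odd}_t(V)$ for every $t\ge0$. Consequently,*

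$$
\mathbf E\,W(V)\le\mathbf E\,L(V)\qquad\text{and}\qquad
\mathbf E\,\mathrm{DUST}(V)\le\mathbf E\,\tau(V)\le4\,\mathbf E\,L(V).
$$

PROOF. Condition on $Y$, and apply Theorem 3.2(c) to the graph joining points of $Y$ at distance at most $t$. By (4.1) this gives the first assertion. Integrate over $t$, using (2.1). The remaining inequalities follow from (1.1) and Lemma 2.2. □

The triangle inequality was used here only for DUST. The other assertions hold for any symmetric nonnegative costs. Comparing $L$ directly with the optimum gives a better constant, and works in all three models.

**THEOREM 4.2.** *In models* (P), (S), *and* (I),

$$
\mathbf E\,\mathrm{OPT}(V)\le2\,\mathbf E\,L(V).
$$

*In model* (I) *we also have $\mathbf E\,\tau(V)\le8\,\mathbf E\,L(V)$ for every even $n$.*

PROOF. All expectations in this proof are conditional on $Y$. We may suppose $N=|Y|\ge2$. For $S\subseteq Y$ let $b(S)=\mathbf E(-1)^{|S\cap V|}$. We claim that

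$$
b(S)=0\ \text{ if }|S|=1,\qquad |b(S)|\le\frac1{N-1}\ \text{ if }\varnothing\ne S\ne Y. \tag{4.3}
$$

Under (4.1), changing the membership of one point of $S$ and one point outside $S$ shows that $b(S)=0$. Under (4.2), symmetry allows us to fix $V$ and choose $S$ at random instead. Hence $\binom{2n}{|S|}b(S)$ is the coefficient of $z^{|S|}$ in $(1-z)^n(1+z)^n$. It vanishes for odd $|S|$, while for $|S|=2j$,

$$
|b(S)|=a_j:=\binom nj\Big/\binom{2n}{2j}.
$$

The ratio $a_{j+1}/a_j=(2j+1)/(2n-2j-1)$ increases with $j$. The maximum over $1\le j\le n-1$ is therefore $a_1=a_{n-1}=1/(2n-1)$. This proves (4.3).

Fix a minimum spanning tree of $Y$, and let $J_t$ count its $V$-odd edges longer than $t$. Suppose that $c=c_t(Y)\ge2$. For each of the $c-1$ tree edges $e$ longer than $t$, let $S_e$ be one side of the cut obtained by deleting $e$. Let $g$ be the number of $t$-clusters of $Y$ with more than one point, so that $g+c\le N$. With $K$ ranging over the $t$-clusters of $Y$, (2.3) and (4.3) give

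$$
2\,\mathbf E\bigl[\mathrm{odd}_t(V)-J_t\bigr]\ \ge\ \sum_K\bigl(1-b(K)\bigr)-\sum_e\bigl(1-b(S_e)\bigr)\ \ge\ 1-\frac{g+c-1}{N-1}\ \ge\ 0 .
$$

If $c=1$, then $J_t=0$. By Lemma 2.1,

$$
\mathbf E\,\mathrm{OPT}(V)\le\int_0^\infty\mathbf E\,J_t\,dt\le\int_0^\infty\mathbf E\,\mathrm{odd}_t(V)\,dt=2\,\mathbf E\,L(V).
$$

The same estimates give $2\,\mathbf E\,\mathrm{odd}_t(V)\ge c_t(Y)-1$, and hence $\tau(Y)\le4\,\mathbf E\,L(V)$. Since $\tau(V)\le2\tau(Y)$, the last assertion follows. □

Theorem 3.2 sums over sets of different sizes, so it does not apply directly to model (I). We nevertheless recover the constant 4 asymptotically, by using a Poisson parent only slightly larger than $V$. Two preliminary facts are required. Let $V_N$ denote $N$ independent points with the given distribution, and put $m_N=\mathbf E\,\tau(V_N)$.

**LEMMA 4.3.** *Let $n\ge2$. Then $m_N\ge(n/N)^2m_n$ for $N\ge n$, and $m_N\le(2+2N/n)\,m_n$ for all $N$.*

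PROOF. Delete a node $v$ from a minimum spanning tree and connect its former neighbors by a path. The length increases by at most the total length of the edges at $v$. Averaging over $v$ gives

$$
m_{N-1}\le\Bigl(1+\frac2N\Bigr)m_N\le\Bigl(\frac N{N-1}\Bigr)^2m_N,
$$

and the first assertion follows by iteration.

For $N\le n$, the second follows from Lemma 2.1. For $N>n$, cover the index set by $\lceil(N-1)/(n-1)\rceil\le1+2N/n$ sets of size $n$, each containing the first index. The union of their minimum spanning trees is connected. □

Let $\beta_{N,n}(k)=\mathbf E(-1)^{|S\cap X|}$, where $S$ is a fixed $k$-element subset of an $N$-element set and $X$ is a uniformly random $n$-element subset.

**LEMMA 4.4.** *If $n\to\infty$ and $n/N\to p\in(0,1)$, then*

$$
\max_{1\le k\le N/2}\bigl|\beta_{N,n}(k)-(1-2p)^k\bigr|\to0 .
$$

PROOF. Fix $j$. The membership indicators of any $2j$ specified elements converge to independent Bernoulli variables with mean $p$. This settles the range $k\le j$.

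For $j<k\le N/2$, choose $j$ disjoint pairs, each with one element in $S$ and one outside it. If $X$ contains exactly one element of some pair, exchange the two elements of the first such pair. This involution reverses the parity of $|S\cap X|$. Thus $|\beta_{N,n}(k)|$ is at most the probability that there is no such pair, which tends to $(1-2p(1-p))^j$. Also $|1-2p|^k\le|1-2p|^j$. Now let $j\to\infty$. □

**THEOREM 4.5.** *For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$, such that in model* (I), *for all even $n\ge n_0$,*

$$
\mathbf E\,\mathrm{DUST}(V)\le\mathbf E\,\tau(V)\le(4+\varepsilon)\,\mathbf E\,L(V).
$$

PROOF. The first inequality is Lemma 2.2. For the second, Theorem 4.2 lets us assume $m_n<\infty$. Fix $p\in(\frac12,1)$ and $\delta\in(0,\frac18)$, and put $y=1-2p$ and $\lambda=n/p$. Let $\pi_N$ be the Poisson probabilities with mean $\lambda$. Call $N$ *typical* if $|N-\lambda|\le\lambda^{2/3}$.

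Take $n$ sufficiently large in terms of $p$ and $\delta$ alone. By Lemma 4.4, every typical $N$ then satisfies

$$
N\ge n,\qquad (n/N)^2\ge p^2-\delta,\qquad |y|^{N/2}\le\delta,\qquad
|\beta_{N,n}(k)-y^k|\le\delta\quad(1\le k\le N/2).
$$

By the inequalities of Chebyshev and Cauchy–Schwarz, we may also assume

$$
\sum_{N\text{ not typical}}\pi_N\,(2+2N/n)\le\delta . \tag{4.4}
$$

Let $\phi_t(V_N)$ be the sum of $y^{|K|}$ over the proper $t$-clusters $K$ of $V_N$, and put $F_N=\mathbf E\int_0^\infty\phi_t(V_N)\,dt$. For $N\ge1$ there are at most $2(c_t(V_N)-1)$ proper clusters, so $|F_N|\le2m_N$. By Lemma 4.3, the series $\sum_N\pi_NF_N$ converges absolutely.

A Poisson sample is a uniformly random subset of one with twice the intensity. Theorem 3.2(b) therefore gives $\sum_N\pi_NF_N\le0$. Using Lemma 4.3 and (4.4), we obtain

$$
\sum_{N\text{ typical}}\pi_NF_N\le2\delta\,m_n. \tag{4.5}
$$

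Now fix a typical $N$, and realize $V$ as a uniformly random $n$-element subset of $V_N$. With $K$ ranging over the $t$-clusters of $V_N$, we claim that

$$
2\,\mathbf E\bigl[\mathrm{odd}_t(V)\mid V_N\bigr]\ \ge\ \sum_K\bigl(1-\beta_{N,n}(|K|)\bigr)\ \ge\ (1-2\delta)\bigl(c_t(V_N)-1\bigr)-\phi_t(V_N).
$$

The first inequality follows from (2.3). The second is trivial if there is only one cluster, so suppose there are $c\ge2$. A cluster of size at most $N/2$ contributes at least $1-\delta-y^{|K|}$. At most one cluster is larger, and it contributes at least $0\ge-\delta-y^{|K|}$. The sum is thus at least $(c-1)(1-\delta)-\delta-\phi_t(V_N)$, which proves the claim.

Integrating and taking expectations gives

$$
4\,\mathbf E\,L(V)\ \ge\ (1-2\delta)m_N-F_N\ \ge\ (1-2\delta)(p^2-\delta)\,m_n-F_N .
$$

Multiply by $\pi_N$ and sum over typical $N$. By (4.4) and (4.5),

$$
4\,\mathbf E\,L(V)\ \ge\ \bigl[(1-\delta)(1-2\delta)(p^2-\delta)-2\delta\bigr]m_n .
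$$

The bracket can be made arbitrarily close to 1 by the choice of $p$ and $\delta$. □

## 5. Guarantees for a Single Instance

The purpose of $L$ is to certify the matching actually computed. A comparison of expectations does not ensure that it does so, since the expectations might be dominated by rare instances with very long edges. In this section we control all distance scales at once.

**LEMMA 5.1.** *In any of the three models, condition on the parent $Y$ and partition it into $m+1$ nonempty parts. The probability that $V$ meets the parts with any prescribed parities is at most $(m+2)2^{-m}$.*

PROOF. Let $R$ contain one point from each part, and put $c=|R|=m+1$. A set $V$ with the prescribed parities is determined by $V\setminus R$. Under (4.1) the probability is therefore at most $2^{|Y|-c}/2^{|Y|-1}=2^{-m}$.

Under (4.2), there are at most $(c+1)2^{2n-c}/\sqrt n$ possibilities for $V\setminus R$. This is clear if $c>n$. If $c\le n$, the size of $V\setminus R$ has at most $c+1$ possible values, and each value allows at most $2^{2n-c}/\sqrt{2n-c}$ sets. Dividing by $\binom{2n}n\ge2^{2n}/(2\sqrt n)$ gives the bound $2(c+1)2^{-c}$, as required. □

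**THEOREM 5.2.** *In models* (P), (S), *and* (I), *for every integer $k\ge1$, the inequalities*

$$
\mathrm{OPT}(V)\le k\,L(V)\qquad\text{and}\qquad\mathrm{DUST}(V)\le2k\,L(V)
$$

*hold simultaneously with probability at least $1-4(k+2)^32^{-k}$.*

PROOF. Put $a=2(k+2)^32^{-k}$. We may assume $a\le\frac12$, which implies $k\ge2$. Condition on $Y$, where again $N=|Y|\ge2$, and order the edges of a minimum spanning tree of $Y$ by nonincreasing length. For $0\le m\le N-1$, deleting the first $m$ edges leaves $m+1$ parts. Let $\omega_m$ count those that contain an odd number of points of $V$. Each $\omega_m$ is even, and the sequence is nondecreasing.

Let $s\ge1$ be an integer with $sk\le N-1$. The number of parity patterns on $sk+1$ parts with at most $2s$ odd entries is

$$
\sum_{j\le2s}\binom{sk+1}j\le\Bigl(\frac{\mathrm e(sk+1)}{2s}\Bigr)^{2s}\le\bigl(2(k+2)^2\bigr)^s .
$$

Since $sk+2\le(k+2)^s$, Lemma 5.1 gives $\Pr(\omega_{sk}\le2s)\le a^s$. Consequently, with probability at least $1-2a$,

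$$
\omega_{sk}\ge2s+2\qquad\text{for all such }s. \tag{5.1}
$$

We show that (5.1) implies both inequalities. We may assume $V\ne\varnothing$.

Taking $s=\lfloor m/k\rfloor$, we see that $m\le\frac k2\max\{2,\omega_m\}$ for every $m$. Write $t^*=t^*(V)$. For $t<t^*$ and $m=c_t(Y)-1$, we have $\mathrm{odd}_t(V)\ge2$ by the definition of $t^*$, and $\mathrm{odd}_t(V)\ge\omega_m$ by (2.3). Thus (2.2) gives

$$
\tau_{t^*}(Y)\le\int_0^{t^*}\bigl(c_t(Y)-1\bigr)\,dt\le\frac k2\int_0^{t^*}\mathrm{odd}_t(V)\,dt\le k\,L(V). \tag{5.2}
$$

Every $t^*$-cluster $C$ of $Y$ contains an even number of points of $V$. Applying Lemma 2.1 in each of them yields

$$
\mathrm{OPT}(V)\le\sum_C\tau(C)=\tau_{t^*}(Y).
$$

Moreover, $c_t(V)=\sum_Cc_t(V\cap C)$ for $t\le t^*$. By Lemma 2.2, (2.2), and Lemma 2.1,

$$
\mathrm{DUST}(V)\le\tau_{t^*}(V)=\sum_C\tau_{t^*}(V\cap C)\le2\sum_C\tau(C)=2\,\tau_{t^*}(Y).
$$

Combining these bounds with (5.2) completes the proof. □

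In particular, reading $0/0$ as 1, each moment of $\mathrm{DUST}/L$ is bounded in all three models by a constant that depends only on the order of the moment. The same is then true of $\mathrm{DUST}/\mathrm{OPT}$.

## 6. Extremal Examples

Consider the sites $1,2,\dots,q$ on the real line, where $q\ge2$, and place at least one point at each site, with an even number of points in total. Then $\tau=q-1$. The widths $L$ and $W$ are half the numbers of odd and even sites, respectively. The optimum equals the number of unit gaps with an odd number of points to their left.

If the two end sites hold one point each and all others hold two, then $n=2q-2$, $L=1$, and $\mathrm{OPT}=n/2$. This is the bad instance mentioned in the Introduction.

Now draw $n$ points uniformly from the sites, and let $n\to\infty$ through even values. The number $Z$ of points on any $j$ given sites, $0<j<q$, satisfies $\mathbf E(-1)^Z=(1-2j/q)^n\to0$. The parity pattern therefore becomes uniform on the $2^{q-1}$ patterns with even sum, and all sites are occupied with probability tending to 1. The same limit arises in model (P) with a large intensity at each site, and in model (S) with many copies of each site and $p_v=\frac12$. All the quantities involved are bounded by $q$, so

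$$
\mathbf E\,L\to\frac q4,\qquad \mathbf E\,W\to\frac q4,\qquad
\mathbf E\,\mathrm{OPT}\to\frac{q-1}2,\qquad \mathbf E\,\tau\to q-1 .
$$

Taking $q$ large shows that the constants 1, 2, and 4 in the comparisons of $\mathbf E\,W$, $\mathbf E\,\mathrm{OPT}$, and $\mathbf E\,\tau$ with $\mathbf E\,L$ cannot be lowered. If $q=k+2$, then with limiting probability $2^{-k-1}$ only the end sites are odd, in which case $\mathrm{OPT}=(k+1)L$. Thus the estimate for $\mathrm{OPT}/L$ in Theorem 5.2 is sharp up to its polynomial factor.

Finally, consider percolation on a single edge whose ends are open with probability $p$. An open node belongs to an odd cluster with probability $1-p$, so the bound $\frac12$ is necessary for the first assertion of Corollary 3.3. The expected numbers of odd and even clusters are $2p(1-p)$ and $p^2$, so the second assertion fails for $p>\frac23$.

We leave three questions open. Does the second assertion of Corollary 3.3 hold on every graph up to $p=\frac23$? Can $\varepsilon$ be omitted from Theorem 4.5? What is the best constant for DUST itself? Our results place it between 2 and 4 in models (P) and (S).
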